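# Pairwise Clustering beyond Mercer Kernels: A Trichotomy for Linear Classes of Dissimilarities

Claude

*Autonomous unpublished manuscript*

## Abstract

Pairwise clustering splits a dataset into $K$ groups so as to minimize the within-group dissimilarities, normalized by group size. For Mercer kernels it reduces to $K$-means and therefore has a polynomial time approximation scheme (PTAS) for fixed $K$. We show that *any* nontrivial homogeneous linear inequality, imposed on all tuples of objects, can replace Mercer's condition. For symmetric nonnegative dissimilarities, each class defined by such inequalities is governed by one number $\beta\in[1,\infty]$, read off from its three-point members. With $N$ the input length: (i) if $\beta=1$, ratio $1+\epsilon$ is achievable in time $F(K,\epsilon)N^{O(1)}$; (ii) if $1<\beta<\infty$, it is achievable in time $N^{O(K\log K)}$ for each fixed $\epsilon$, while under randomized Gap-ETH no constant ratio below $1+(\beta-1)/e$ is achievable in time $F(K)N^{o(K)}$; (iii) if $\beta=\infty$, the class contains all dissimilarities, and for $K\ge3$ no finite ratio is achievable in polynomial time unless $\mathcal P=\mathcal{NP}$. All algorithms are deterministic.

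## 1 Introduction

Many datasets come as a table of dissimilarities with no underlying vectors. The pairwise clustering cost [10] is a standard criterion for grouping such data. Fischer, Roth and Buhmann [6] remarked that they knew of no approximation algorithm for this cost in general. They obtained a PTAS for path-based distances by showing that these induce a Mercer kernel, which makes the $K$-means scheme of Ostrovsky and Rabani [17] applicable. Their argument raises the question of which dissimilarities allow such a guarantee, and whether a Euclidean embedding is needed at all.

Earlier work covers neighboring cases. For $K$-means there are linear time schemes [15]. They extend to center-based costs with a relaxed triangle inequality, provided that a good center can be computed from a small sample [11]. For the *min-sum* cost, which is not normalized by cluster size, a PTAS in general metrics was given in [5]. Karthik, Lee, Rabani, Schwiegelshohn and Zhou recently obtained fixed-parameter schemes for that cost, both for squared Euclidean distances [12] and for metrics [13]. Finally, any dissimilarity matrix becomes squared Euclidean after a constant shift [18]. The shift preserves optimal partitions, but it does not preserve approximation ratios.

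In this paper we answer the question for all classes of dissimilarities defined by homogeneous linear inequalities. Mercer kernels, metrics, powers of metrics and relaxed metrics are classes of this kind. For fixed $K$, every such class has a PTAS, except the class of all matrices. Assuming randomized Gap-ETH, we also determine exactly when the exponent of the running time can be made independent of $K$ and $\epsilon$. In the other approximable cases, our exponent is optimal in $K$ up to a logarithmic factor.

The contribution lies outside the Mercer and metric cases. There, a cluster can *lower* its cost by taking a few selected objects from a much larger cluster. We show that this selection is hard enough to encode a covering problem. Our main technical result is that it can nevertheless be controlled. Each optimal cluster splits into a part inside a set of bounded weight, which can be guessed, and a remainder with negligible internal dissimilarity.

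Several tools are borrowed. We linearize quadratic costs as in [2] and round by the pipage method [1]. We describe functions briefly by multiplicative weights as in [9], and we use low-rank approximation of a rescaled matrix as in [4, 7]. The stepwise construction in Lemma 5 is in the spirit of the container method [14]. The lower bound adapts the covering reduction of [8] and relies on Manurangsi's theorem [16].

## 2 Clustering without an Embedding

A *dissimilarity matrix* $D=(d_{ij})$ on a set $V$ of $n$ objects is symmetric and nonnegative, with zero diagonal. Distinct objects may have dissimilarity zero, also in a metric. We write $d(A,B)=\sum_{i\in A,j\in B}d_{ij}$, and $v(A)=\sum_{i\in A}v(i)$ for a function $v$ on $V$. The cost of a partition $c=(C_1,\dots,C_K)$ is

$$H^{\rm PC}(c;D)=\sum_{\nu=1}^K h(C_\nu),\qquad h(C)=\frac{d(C,C)}{|C|},\qquad h(\emptyset)=0. \tag{1}$$

The **pairwise clustering problem** is the following.

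**INPUT:** A rational dissimilarity matrix $D$ of encoding length $N$, and an integer $2\le K\le n$.

**QUESTION:** Find a partition attaining the minimum $\mathrm{OPT}$ of (1).

It makes no difference whether empty clusters are allowed. If $|C|=m\ge2$ and $x\in C$ maximizes $d(x,C)$, then $h(C\setminus\{x\})\le\frac{m-2}{m-1}h(C)$. Thus an empty cluster can always be filled at no cost.

For metrics and squared Euclidean distances, $d(C,C)\le2|C|\,d(x,C)$ for every $x$. Adding an object therefore never lowers $h$. This fails already for squared distances in a star with unit edges. A cluster of $a$ leaves costs $4(a-1)$. After adding $s$ copies of the center it costs

$$\frac{4a(a-1)+2as}{a+s},$$

which tends to $2a$ as $s$ grows. We call this effect *dilution*.

## 3 The Defect of a Class

**Definition 1.** A matrix $D$ *satisfies* the inequality with real coefficients $(a_{st})_{s,t\le q}$ if $\sum_{s,t}a_{st}d_{i_si_t}\ge0$ for all objects $i_1,\dots,i_q$, with repetitions allowed. A *linear class* consists of all dissimilarity matrices satisfying a given family of such inequalities. The family may be empty or infinite. We exclude the class containing only zero matrices.

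A linear class is closed under nonnegative combinations and limits. It is also closed under *pullbacks* $D\mapsto(d_{\pi(i)\pi(j)})$, where $\pi$ is any map from a finite set to the objects of $D$.

**Definition 2.** Let $\Delta(s,a,b)$ be the three-point matrix with $d_{12}=s$, $d_{13}=a$ and $d_{23}=b$. The *defect* of a linear class $\mathcal C$ is

$$\beta=\sup\{b:\Delta(0,1,b)\in\mathcal C\}.$$

The defect measures how different two objects at dissimilarity zero can look from a third. Pulling back a positive entry and scaling gives $\Delta(0,1,1)\in\mathcal C$. Hence $\beta\ge1$, and by convexity $\Delta(0,1,b)\in\mathcal C$ for $1\le b<\beta$.

**Definition 3.** For $\rho\ge1$, a dissimilarity matrix is a *$\rho$-metric* if $d_{jk}\le\rho(d_{ik}+d_{ij})$ for all $i,j,k$.

**Lemma 1.** *If $\beta=\infty$, then $\mathcal C$ contains all dissimilarity matrices. If $\beta<\gamma<\infty$, there is a $\rho\ge\gamma$ such that every $D\in\mathcal C$ satisfies*

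$$d_{jk}\le\gamma\, d_{ik}+\rho\, d_{ij}\qquad\text{for all }i,j,k. \tag{2}$$

*In the latter case every member of $\mathcal C$ is a $\rho$-metric.*

*Proof.* If $\beta=\infty$, scaling and passing to the limit gives $\Delta(0,0,1)\in\mathcal C$. Pull it back by sending $j$ to 2, $k$ to 3 and all other objects to 1. The only nonzero entries of the result are $d_{jk}=d_{kj}=1$. Such matrices generate all dissimilarity matrices.

Now suppose that (2) fails for arbitrarily large $\rho$. By pullback and scaling, $\mathcal C$ contains matrices $\Delta(s,a,1)$ with $\gamma a+\rho s<1$. A subsequence converges to $\Delta(0,a,1)$ with $a\le1/\gamma$. Adding $t\Delta(0,1,1)$ and rescaling shows that $\beta\ge(1+t)/(a+t)$ for all $t>0$. Thus $\beta\ge\gamma$. $\square$

## 4 Approximation Results

**Common preparations.** In both algorithms $D$ is a $\rho$-metric and $0<\epsilon\le1$. We may take $\rho$ and $1/\epsilon$ to be integers. To *guess* a quantity means to try all its possible values. We discard guesses that violate a checkable bound or give an infeasible program, and return the best partition found. It suffices to analyze the correct guesses.

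In a $\rho$-metric, $d_{ij}=0$ is an equivalence relation. We have $\mathrm{OPT}=0$ exactly when it has at most $K$ classes, and these classes then solve the problem. Otherwise $2d_{\min}/n\le\mathrm{OPT}\le nd_{\max}$, where $d_{\min}$ and $d_{\max}$ are the extreme positive entries. After guessing one of polynomially many powers of two and rescaling, we may assume

$$\tfrac12\le\mathrm{OPT}\le1.$$

Fix an optimal partition into nonempty clusters $C_\nu$, and put $n_\nu=|C_\nu|$. By averaging, there are objects $z_\nu\in C_\nu$ with $d(z_\nu,C_\nu)\le h(C_\nu)$.

A *fractional assignment* consists of vectors $y_1,\dots,y_K\in[0,1]^V$ with $\sum_\nu y_\nu(x)=1$ for all $x$.

**Lemma 2.** *Given a rational fractional assignment and positive integers $m_\nu\le y_\nu(V)$, one can find in polynomial time a partition of cost at most $\sum_\nu y_\nu^\top Dy_\nu/m_\nu$.*

*Proof.* Join object $x$ to cluster $\nu$ when $0<y_\nu(x)<1$. No object has degree one. If the graph has an edge, it therefore contains a simple cycle, or a simple path between two clusters of degree one. Add $t$ and $-t$ alternately along it, keeping all entries in $[0,1]$.

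This preserves the sums at objects and at inner clusters. An end cluster has only one fractional entry, so it has at least $m_\nu$ entries equal to one. All constraints thus remain valid.

An inner cluster changes in two coordinates $i,j$ with opposite signs, and contributes $-2d_{ij}/m_\nu$ to the coefficient of $t^2$. An end cluster contributes zero, since the diagonal vanishes. The objective is therefore concave in $t$, and one endpoint of the allowed interval is no worse than $t=0$. Moving there makes another entry integral and preserves a common denominator of the entries.

After at most $nK$ steps we have a partition with sizes at least $m_\nu$. Dividing by the actual sizes can only lower the objective. $\square$

**An approximation scheme for relaxed metrics.** Put

$$\eta=\frac{\epsilon}{320\rho},\qquad S=\frac{K^2\rho^3}{\eta^5}.$$

Let $\phi_\nu$ be the least positive multiple of $1/K$ that is at least $h(C_\nu)$. Then $1/K\le\phi_\nu\le1$ and $\sum_\nu\phi_\nu\le2$. Guess all $z_\nu$, $n_\nu$ and $\phi_\nu$, which takes $n^{O(K)}$ trials. Define

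$$w_\nu(x)=d_{xz_\nu}+\frac{\phi_\nu}{n_\nu},\qquad g(x)=\min_\nu w_\nu(x).$$

For every index $\lambda$ we have

$$d_{xj}\le\rho\,(w_\lambda(x)+w_\lambda(j)),\qquad w_\lambda(C_\lambda)\le2\phi_\lambda,\qquad g(V)\le4. \tag{3}$$

Summing the first inequality gives, for every set $A$,

$$d(A,A)\le2\rho|A|\,w_\lambda(A). \tag{4}$$

If $A$ is disjoint from $C_\lambda$, then also

$$h(C_\lambda\cup A)\le h(C_\lambda)+6\rho\,w_\lambda(A). \tag{5}$$

Indeed, (3) gives $2d(A,C_\lambda)+d(A,A)\le2\rho(|A|+n_\lambda)w_\lambda(A)+4\rho|A|\phi_\lambda$. Divide by $|A|+n_\lambda$ and use $|A|\phi_\lambda/n_\lambda\le w_\lambda(A)$.

For the next three lemmas, fix $\nu$ and abbreviate $C=C_\nu$, $m=n_\nu$, $\phi=\phi_\nu$ and $w=w_\nu$. Set

$$W_0=\{x:\eta\,w(x)\le\rho\,g(x)\}.$$

By (3), $w(W_0)\le4\rho/\eta\le4K\rho\phi/\eta\le S\phi/2$.

A *window* is a set $W\supseteq W_0$ with $w(W)\le S\phi$. It splits $C$ into $Y=C\cap W$ and $X=C\setminus W$. Put $f(x)=d(x,Y)/m$, so that

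$$h(C)=f(Y)+2f(X)+d(X,X)/m. \tag{6}$$

An *estimate* for $W$ is a function $u$ satisfying

$$f+\eta w\le u\le f+3\eta w\qquad\text{on all of }V. \tag{7}$$

**Lemma 3.** *Given a window, one can list, without knowing $C$, at most $(2n+1)^T$ functions that include an estimate. Here $T=O(\rho^2\eta^{-2}\log S)$.*

*Proof.* For $x\in V$ and $j\in W$ define

$$\kappa_x(j)=\frac{\phi\,d_{xj}}{2\rho m\,w(x)w(j)}.$$

This lies in $[0,1]$ by (3) and $w\ge\phi/m$. Add an extra element $*$ with $\kappa_x(*)=0$. Define probability vectors on $W\cup\{*\}$ by

$$p(j)=\frac{w(j)\mathbf 1_Y(j)}{2\phi},\qquad p_0(j)=\frac{w(j)}{2S\phi}\qquad(j\in W),$$

placing the remaining mass at $*$. Then $f(x)=4\rho\,w(x)\langle p,\kappa_x\rangle$. Since $p_0(*)\ge1/2$, we have $p\le Sp_0$. Hence the relative entropy $\mathrm{KL}(p\|p_0)$ is at most $\ln S$.

Put $\tau=\eta/(4\rho)$ and start with $p'=p_0$. Suppose some object $x$ and sign $\sigma$ satisfy $\sigma\langle p-p',\kappa_x\rangle>\tau$. Then multiply $p'$ pointwise by $1+\sigma\tau\kappa_x/2$ and normalize. Since $s-s^2\le\ln(1+s)\le s$ for $|s|\le1/2$, this lowers $\mathrm{KL}(p\|p')$ by at least

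$$\frac{\sigma\tau}{2}\langle p-p',\kappa_x\rangle-\frac{\tau^2}{4}\ge\frac{\tau^2}{4}.$$

The process stops after at most $T=\lceil4\tau^{-2}\ln S\rceil$ steps. At that point $u(x)=(4\rho\langle p',\kappa_x\rangle+2\eta)w(x)$ satisfies (7). This function is determined by the sequence of pairs $(x,\sigma)$, and we list all such sequences. $\square$

The next lemma is the central step. It uses optimality to show that a remainder $X$ with substantial internal dissimilarity can be partly located.

**Lemma 4.** *Let $u$ be an estimate for a window $W$, and suppose that $d(X,X)>34\eta\phi m$. Then some sublevel set $P=\{x\in V:u(x)\le t\}$ satisfies*

$$|P\cap X|\ge\frac{4\eta^2m}{\rho},\qquad w(P)\le\frac{K^2\rho^2\phi}{4\eta^3}.$$

*Proof.* By (3) and (4), $d(X,X)\le4\rho\phi|X|$, so $|X|\ge8\eta m/\rho$. By (6), $f(X)\le\phi/2$. Hence (7) gives

$$u(X)\le f(X)+6\eta\phi\le\phi. \tag{8}$$

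Choose $t=(1+\eta)u(X)/|X|$. Since $u>0$, at most $|X|/(1+\eta)$ objects of $X$ lie outside $P$. Thus $|P\cap X|\ge\eta|X|/2$, which proves the first bound.

On $P$ we have $w\le t/\eta\le\rho\phi/(4\eta^2m)$. Put $M=K\rho/\eta$, and note that $1/M\le\eta\phi/\rho$. The second bound follows if $|P|\le KMm$.

Suppose instead that $|P|>KMm$. Then some cluster satisfies $|P\cap C_\lambda|>Mm$, and necessarily $\lambda\ne\nu$. Let $X'$ consist of the $|X|$ objects of $P\cap C_\lambda$ with the smallest weights $w_\lambda$. Then $w_\lambda(X')\le2/M$. By (4), (7) and (8),

$$d(X',X')/m\le4\eta\phi,\qquad f(X')\le t|X|\le f(X)+7\eta\phi.$$

We change the partition in three steps.

1. Replace $C$ by $Y\cup X'$, which has the same size. By (6), the change in its cost is less than $(14+4-34)\eta\phi=-16\eta\phi$.
2. Add each $x\in X$ to a cluster whose weight attains $g(x)$. Since $x\notin W_0$, we have $g(x)<\eta w(x)/\rho$, so this is not cluster $\nu$. By (5), the total increase is at most $6\rho\,g(X)\le12\eta\phi$.
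3. Remove $X'$ from cluster $\lambda$. This cluster now costs at most 2, and it loses at most a fraction $1/M\le1/2$ of its objects. Its cost grows by a factor of at most $1+2/M$, hence by at most $4\eta\phi$.

The result is a partition of cost less than $\mathrm{OPT}$, a contradiction. $\square$

**Lemma 5.** *One can list $n^{O(\rho^3\eta^{-4}\log S)}$ pairs $(W,u)$ that include a window and an estimate for it with $d(X,X)\le34\eta\phi m$.*

*Proof.* Start with $W=W_0$ and take an estimate from Lemma 3. If the desired inequality fails, replace $W$ by $W\cup P$, with $P$ from Lemma 4, and repeat.

Each enlargement captures at least $4\eta^2m/\rho$ new objects of $C$. There are therefore at most $\rho/(4\eta^2)$ enlargements. Together they add weight at most $S\phi/16$, so $W$ remains a window throughout.

To produce the list, branch in each round over the functions of Lemma 3, and then over stopping or adding one of at most $n$ nonempty sublevel sets. $\square$

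**Theorem 1.** *For $\rho$-metrics, a partition of cost at most $(1+\epsilon)\mathrm{OPT}$ can be found deterministically in time*

$$n^{O(K\rho^7\epsilon^{-4}\log(K\rho/\epsilon))}\,N^{O(1)}.$$

*Proof.* For each cluster, guess the pair $(W_\nu,u_\nu)$ of Lemma 5 and the size $s_\nu$ of $X_\nu=C_\nu\setminus W_\nu$. Guess also an object $q_\nu$ with $s_\nu\,d(q_\nu,X_\nu)\le d(X_\nu,X_\nu)$. It exists by averaging, and is arbitrary if $X_\nu$ is empty.

Consider the fractional assignments that satisfy, for all $\nu$ and $x$,

$$y_\nu(V)=n_\nu,\qquad y_\nu(V\setminus W_\nu)=s_\nu,\qquad\frac1{n_\nu}\sum_{j\in W_\nu}d_{xj}\,y_\nu(j)\le u_\nu(x).$$

By linear programming, minimize $\sum_\nu L_\nu(y_\nu)$ over these assignments, where

$$L_\nu(y)=\sum_{x\in W_\nu}u_\nu(x)y(x)+\sum_{x\notin W_\nu}\Big(2u_\nu(x)+\frac{2\rho s_\nu}{n_\nu}d_{xq_\nu}\Big)y(x).$$

Every feasible solution satisfies $y_\nu^\top Dy_\nu/n_\nu\le L_\nu(y_\nu)$. For pairs with at least one object in $W_\nu$, use the third constraint. For the other pairs, use $d_{xj}\le\rho(d_{xq_\nu}+d_{jq_\nu})$ and the second constraint.

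The optimal partition is feasible by (7). By (6), (7) and Lemma 5,

$$L_\nu(\mathbf 1_{C_\nu})\le h(C_\nu)+6\eta\,w_\nu(C_\nu)+68\rho\eta\phi_\nu\le h(C_\nu)+80\rho\eta\phi_\nu.$$

The value of the program is thus at most $\mathrm{OPT}+160\rho\eta\le(1+\epsilon)\mathrm{OPT}$. Lemma 2 rounds its solution without loss.

The number of guesses is dominated by the product of the $K$ list sizes in Lemma 5. All numbers have encoding length polynomial in $N$ and $T$. This gives the running time. $\square$

**A fixed-parameter algorithm.** If (2) holds with $\gamma$ close to one, nearby objects are almost interchangeable. It then matters only how many diluting objects a cluster takes from each location. Two lemmas let us exploit this without guessing arbitrary objects.

**Lemma 6.** *For each $1\le m\le n$ one can compute in polynomial time a set $Z(m)$ of at most $K$ objects with the following property. If $m\le n_\nu\le2m$, then $d(\tilde z,C_\nu)\le9K\rho^3$ for some $\tilde z\in Z(m)$.*

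*Proof.* Call $z$ *central* if $d(z,A)\le1$ for some set $A$ of $m$ objects. This can be tested by sorting row $z$. Let $Z(m)$ be a maximal set of central objects with pairwise dissimilarities greater than $4K\rho^2/m$.

For a central object $z$, some $B=A\cap C_\lambda$ has at least $m/K$ elements. Averaging the $\rho$-metric inequality over $B$ gives $d_{zz_\lambda}\le2K\rho/m$. Two members of $Z(m)$ cannot share the index $\lambda$, so $|Z(m)|\le K$.

If $m\le n_\nu\le2m$, then $z_\nu$ is central. By maximality it is within $4K\rho^2/m$ of some $\tilde z\in Z(m)$. Hence $d(\tilde z,C_\nu)\le\rho(8K\rho^2+1)\le9K\rho^3$. $\square$

**Lemma 7.** *Let $\bar\mu$ be a positive rational probability vector on a finite set $U$. Let $\kappa_j\in[0,1]^U$ be rational vectors for $j\in U$, and let $0<\tau\le1/2$. One can list $2^{\mathrm{poly}(1/\tau)}$ vectors such that, for every $a\in[0,1]^U$, the vector $\mathbb E_{j\sim\bar\mu}[a_j\kappa_j]$ is within $2\tau$ of a listed vector in $L^2(\bar\mu)$. The time is $2^{\mathrm{poly}(1/\tau)}$ times a polynomial in the input length.*

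*Proof.* Maintain a subspace $E$, initially zero, and let $r_j$ be the component of $\kappa_j$ orthogonal to $E$. While some $j$ has $\mathbb E_i\langle r_i,r_j\rangle^2>\tau^4$, add $r_j$ to $E$. Since $\|r_j\|\le1$, each step lowers $\mathbb E_i\|r_i\|^2$ by at least $\tau^4$. This quantity starts at no more than 1, so the final dimension $\ell$ is at most $\tau^{-4}$.

At the end, Cauchy–Schwarz gives

$$\|\mathbb E_j[a_jr_j]\|^2=\mathbb E_{i,j}\big[a_ia_j\langle r_i,r_j\rangle\big]\le\tau^2.$$

Thus $\mathbb E_j[a_j\kappa_j]$ is within $\tau$ of its projection, which lies in the unit ball of $E$. If $\ell=0$, list the zero vector. Otherwise take a rational orthogonal basis of $E$ with lengths in $[1,2]$. Coefficients on a grid of spacing $\tau/\ell$ covering $[-1,1]$ approximate the unit ball to within $\tau$. $\square$

**Theorem 2.** *Suppose that $D$ satisfies (2) with $1\le\gamma\le\rho$. A partition of cost at most $(1+\epsilon)\gamma^4\,\mathrm{OPT}$ can be found deterministically in time $2^{\mathrm{poly}(K\rho/\epsilon)}N^{O(1)}$.*

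*Proof.* In this proof we use new parameters and weights. Put

$$\eta=\frac{\epsilon}{9K},\qquad\Lambda=11K\rho^3,\qquad\delta=\frac{\eta}{4\rho^2\Lambda}.$$

*Sizes and centers.* Guess integers $m_\nu$ of the form $\lceil(1+\eta)^i\rceil$ with $m_\nu\le n_\nu\le(1+\eta)m_\nu$. Guess $\tilde z_\nu\in Z(m_\nu)$ as in Lemma 6. There are $O(K\eta^{-1}\ln n)^K$ choices, which is within the time bound because $(\ln n)^K\le K!\,n$. Define

$$w_\nu(x)=d_{x\tilde z_\nu}+1/m_\nu,\qquad g=\min_\nu w_\nu,\qquad Z=\{\tilde z_1,\dots,\tilde z_K\}.$$

Then $w_\nu(C_\nu)\le\Lambda$ and $g(V)\le K\Lambda$.

*Moving objects to centers.* Fix $\nu$, and write $m=m_\nu$ and $w=w_\nu$. Call $y\in[0,1]^V$ *admissible* for $\nu$ if

$$m\le y(V)\le2m\qquad\text{and}\qquad\sum_xw(x)y(x)\le\Lambda.$$

The vector $\mathbf 1_{C_\nu}$ is admissible.

Let $W=\{x:\delta w(x)\le g(x)\}$, so that $w(W)\le K\Lambda/\delta$. Put $\pi(x)=x$ on $W$. Outside $W$, put $\pi(x)=\tilde z_\lambda$ for an index $\lambda$ attaining $g(x)$. For every $x$,

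$$d_{x\pi(x)}\le\delta w(x),\qquad w(\pi(x))\le2\rho\,w(x).$$

Two applications of (2) give

$$d_{xx'}\le\gamma^2d_{\pi(x)\pi(x')}+\rho^2\delta\,(w(x)+w(x')).$$

The same inequality holds with $d_{xx'}$ and $d_{\pi(x)\pi(x')}$ exchanged.

Let $p_y(j)=\sum_{x:\pi(x)=j}y(x)$ and $Q(y)=p_y^\top Dp_y/m$. Summing the two inequalities shows that every admissible $y$ satisfies

$$y^\top Dy/m\le\gamma^2Q(y)+\eta,\qquad Q(y)\le\gamma^2\,y^\top Dy/m+\eta. \tag{9}$$

*Linearization.* On $U=W\cup Z$ define $\mu(j)=w(j)\mathbf 1_W(j)+2\rho\Lambda\mathbf 1_Z(j)$. Its total mass $B$ satisfies $1\le B\le K\Lambda/\delta+2K\rho\Lambda$. For admissible $y$, the vector $p_y$ is supported on $U$ and $w(j)p_y(j)\le\mu(j)$. For $i,j\in U$ put

$$\kappa_j(i)=\frac{d_{ij}}{2\rho m\,w(i)w(j)}\in[0,1],\qquad\psi_y=2\rho\sum_{j\in U}w(j)p_y(j)\,\kappa_j.$$

Then $Q(y)=\sum_iw(i)p_y(i)\psi_y(i)$.

Write $\|v\|_\mu=\sum_i\mu(i)|v(i)|$. The vector $\psi_y/(2\rho B)$ has the form required in Lemma 7, with $\bar\mu=\mu/B$. Apply that lemma with $\tau=\eta/(4\rho B^2)$ and multiply its list by $2\rho B$. Since $\|v\|_\mu\le B\|v\|_{L^2(\bar\mu)}$, every admissible $y$ has a listed vector $v$ with $\|\psi_y-v\|_\mu\le\eta$.

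Guess such a vector $v$ for $y=\mathbf 1_{C_\nu}$, and define

$$G_\nu(y)=\sum_{i\in U}w(i)p_y(i)v(i)+\|\psi_y-v\|_\mu.$$

This function is convex and piecewise linear. Since $wp_y\le\mu$, every admissible $y$ satisfies

$$Q(y)\le G_\nu(y)\le Q(y)+2\|\psi_y-v\|_\mu. \tag{10}$$

*Solving and rounding.* Minimize $\sum_\nu G_\nu(y_\nu)$ over fractional assignments in which each $y_\nu$ is admissible for $\nu$. This is a linear program. By (9) and (10), the optimal partition has value at most $\gamma^2(1+\eta)\mathrm{OPT}+3K\eta$. Applying (10), (9) and Lemma 2 to the solution gives a partition of cost at most

$$\gamma^4(1+\eta)\mathrm{OPT}+4\gamma^2K\eta\le\gamma^4(1+9K\eta)\,\mathrm{OPT}=(1+\epsilon)\gamma^4\,\mathrm{OPT}.$$

Each of the $K$ lists has size $2^{\mathrm{poly}(K\rho/\epsilon)}$, which gives the running time. $\square$

**Lower bounds.** Randomized Gap-ETH asserts that, for some constant $\zeta>0$, no randomized algorithm running in time subexponential in the number of variables distinguishes satisfiable 3-CNF formulas from those in which every assignment violates a fraction $\zeta$ of the clauses. We use the following result of Manurangsi [16, Corollary 2].

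**Lemma 8.** *Assume randomized Gap-ETH, and fix $\xi>0$ and a function $F$. Given a set system of size $N$ whose universe is covered by $k$ of its sets, no algorithm running in time $F(k)N^{o(k)}$ always finds $k$ sets that cover a fraction $1-1/e+\xi$ of the universe.*

**Theorem 3.** *Let $\mathcal C$ be a linear class with $1<\beta<\infty$, and fix $1\le\alpha<1+(\beta-1)/e$. Under randomized Gap-ETH, pairwise clustering on $\mathcal C$ has no $\alpha$-approximation running in time $F(K)N^{o(K)}$, for any function $F$.*

*Proof.* Choose a rational $b\in(1,\beta)$ such that $\xi=1/e-(\alpha-1)/(b-1)$ is positive. Take an instance of Lemma 8 with $r$ elements. By replicating all elements equally, we may assume $r\ge k^2$. Put $K=k+1$.

The objects are the $r$ elements and $kr$ copies of each set. Two copies have dissimilarity 0, and two distinct elements have dissimilarity $2b$. An element and a copy have dissimilarity 1 if the set contains the element, and $b$ otherwise.

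This matrix lies in $\mathcal C$, because it is a sum of pullbacks of $\Delta(0,1,b)$, one for each element $j$. The map for $j$ sends $j$ to 3, the copies of sets containing $j$ to 1, and everything else to 2.

Given a cover by $k$ sets, assign each element to a set of the cover that contains it. Form one cluster from the copies of each such set and its assigned elements. If there are $a$ assigned elements, this cluster costs at most

$$\frac{2ba^2+2akr}{a+kr}\le2a(1+b/k).$$

The remaining copies form a cluster of cost zero. Thus $\mathrm{OPT}\le2r(1+b/k)$.

Conversely, let a nonempty cluster $C$ have $a$ elements and $s$ copies. Let $t$ be the largest number of its elements covered by a single set of the system. Then

$$h(C)\ge\frac{a}{a+s}\,2b(a-1)+\frac{s}{a+s}\,2\big(ba-(b-1)t\big)\ge2\big(ba-(b-1)t-b\big).$$

The last bound also holds for an empty cluster. Summing over the clusters of an $\alpha$-approximate partition gives

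$$br-(b-1)\sum_\nu t_\nu-bK\le\alpha r(1+b/k).$$

Hence $\sum_\nu t_\nu\ge(1-1/e+\xi-O(1/k))\,r$.

Choose a best set for each cluster, and drop the one with the smallest $t_\nu$. This loses at most $r/(k+1)$ in the sum. For $k$ above a constant, the remaining $k$ sets cover a fraction $1-1/e+\xi/2$ of the universe. Smaller $k$ can be handled by exhaustive search. The reduction is polynomial, contradicting Lemma 8. $\square$

Together, these results give the classification.

**Theorem 4.** *Consider pairwise clustering on a linear class with defect $\beta$.*

1. *If $\beta=1$, ratio $1+\epsilon$ is achievable in time $F(K,\epsilon)N^{O(1)}$.*
2. *If $1<\beta<\infty$, then for each fixed $\epsilon>0$, ratio $1+\epsilon$ is achievable in time $N^{O(K\log K)}$, and ratio $\beta^4+\epsilon$ in time $F(K)N^{O(1)}$. Under randomized Gap-ETH, no constant ratio below $1+(\beta-1)/e$ is achievable in time $F(K)N^{o(K)}$, for any $F$.*
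3. *If $\beta=\infty$, then for each fixed $K\ge3$ no finite ratio is achievable in polynomial time unless $\mathcal P=\mathcal{NP}$.*

*Proof.* For finite $\beta$, Lemma 1 provides (2) for every $\gamma>\beta$, with $\rho$ depending only on the class and on $\gamma$. Theorem 2, with $\gamma$ sufficiently close to $\beta$, gives part 1 and the ratio $\beta^4+\epsilon$. Theorems 1 and 3 give the rest of part 2.

For $\beta=\infty$, Lemma 1 shows that the class contains the adjacency matrix of every graph. Its optimum is zero exactly when the graph is $K$-colorable, which is $\mathcal{NP}$-hard to decide. $\square$

Some restriction on $K$ is necessary for a PTAS in every class. Each linear class contains all Hamming distance matrices, as sums of two-point pullbacks. On these, (1) is twice the $K$-means cost of $0/1$ vectors, which is APX-hard when $K$ is unrestricted [3].

## 5 Examples

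We first consider powers of metrics. For $p\ge1$, a matrix is the entrywise $p$-th power of a metric exactly when

$$d_{jk}\le t^{1-p}d_{ik}+(1-t)^{1-p}d_{ij}\qquad\text{for all }i,j,k\text{ and }0<t<1.$$

Indeed, the infimum of the right side over $t$ is $(d_{ik}^{1/p}+d_{ij}^{1/p})^p$. These matrices therefore form a linear class of defect 1. For fixed $p$, taking $1-t$ proportional to $\epsilon$ in Theorem 2 gives ratio $1+\epsilon$ in time $2^{\mathrm{poly}(K/\epsilon)}N^{O(1)}$. The case $p=2$ contains the dissimilarities of all Mercer kernels, including the connectivity kernel [6]. It also contains squared shortest-path, edit and Wasserstein distances, which in general are neither metrics nor squared Euclidean.

Next, suppose that a metric is observed with relative errors, so that $D$ lies entrywise between some metric and $b$ times that metric. This is equivalent to the inequalities $d_{i_1i_q}\le b\sum_{s<q}d_{i_si_{s+1}}$, and the class has defect $b$. Likewise, the class of $\rho$-metrics has defect $\rho$. Thus a PTAS for fixed $K$ survives any bounded relative error. Under randomized Gap-ETH, a fixed-parameter scheme does not survive even an error of one percent.

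Finally, Theorem 1 gives a guarantee for arbitrary dissimilarities, with the error measured by any metric upper bound.

**Corollary 1.** *Let $D$ be any rational dissimilarity matrix, and let $\bar D\ge D$ be a given rational metric. For fixed $K$ and $0<\epsilon\le1$, one can find in polynomial time a partition $c$ with*

$$H^{\rm PC}(c;D)\le\min_{c'}\big(H^{\rm PC}(c';D)+\epsilon\,H^{\rm PC}(c';\bar D)\big).$$

*Proof.* The matrix $D+\frac\epsilon4\bar D$ is a $(1+4/\epsilon)$-metric. Apply Theorem 1 to it with accuracy $\epsilon/4$. The claim follows because $H^{\rm PC}$ is linear in the matrix and $H^{\rm PC}(c';D)\le H^{\rm PC}(c';\bar D)$. $\square$

## 6 Conclusion

For a fixed number of clusters, a PTAS for pairwise clustering needs neither a Mercer kernel nor a metric. Any nontrivial homogeneous linear inequality on the dissimilarities suffices. Under randomized Gap-ETH, a linear class has a fixed-parameter scheme exactly when objects at dissimilarity zero always have identical rows. The running times are far from practical. For $1<\beta<\infty$, two gaps remain: the factor $\log K$ in the exponent, and the exact fixed-parameter ratio between $1+(\beta-1)/e$ and $\beta^4$.
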